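\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Tight Error Probability Bounds for Invariant Causal Prediction via Overloaded Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest error probability that a power-constrained design can attain in the Gaussian model of invariant causal prediction (ICP) due to Goddard, Xiang, and Soloveychik. For an environment with $m$ predictors, $n$ samples, and normalized energy $E$ per predictor, it is at least $1-\Phi(\sqrt E)^m$, with equality when $n\ge m$. Our main result concerns $n<m$. At all energies that exceed the sum-capacity limit by a fixed factor, the same expression is accurate to a factor $1+o(1)$ down to $n=(2+o(1))m/\log_2 m$, and no further. Below that limit, the error probability of every design tends to one. We also determine, within universal constants and for all $n$ and $m$, the optimal error exponent and the least energy that achieves a given error probability.
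\end{abstract}

\section{Introduction}
\noindent Invariant causal prediction (\textsf{ICP})~\cite{peters} looks for the predictors whose relation to a response is the same in every environment. To quantify its limits, Goddard, Xiang, and Soloveychik~\cite{gxs} studied the model
\begin{equation}\label{eq:model}
Y^e=X^e\gamma^*+N^e,\quad N^e\sim\Nc(0,\sigma^2I),\quad e\in\Ec,
\end{equation}
in which $X^e\in\R^{n_e\times m}$ is a deterministic design and the support of $\gamma^*$ is to be recovered. They viewed each environment as a Gaussian multiple access channel (\textsf{MAC}) and, extending their single-sender bound~\cite{gxs22}, bounded the error probability from below over all designs obeying a total power constraint~\cite[Proposition~2]{gxs}. They left the optimal designs open. We shall see that their bound has twice the true exponent in the zero-rate case. Moreover, it tends to zero as $m$ grows at fixed energy, while the true error probability tends to one.

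Sharper information is available in particular regimes. Recovery thresholds are known for Gaussian random designs, both for sparse signals~\cite{scarlett,gamarnik} and for MIMO detection~\cite{papa}. At fixed power, the identification theorem of Chen, Chen, and Guo~\cite[Theorem~2]{ccg}, applied to a uniform support, shows that about $2m/\log_2m$ samples are necessary and that any fixed fraction of $m$ suffices. At high power, Sedaghat, M\"uller, and Marvasti~\cite{smm}, extending Tse and Verd\'u~\cite{tse}, showed that Gaussian designs asymptotically retain the single-user error exponent while the load $m/n$ stays below $\frac12\log_3m$. The recent proof of the weak simplex conjecture~\cite{mulgund} settles the equal-energy problem for one sender, but it does not address signals that must be subset sums. To our knowledge, the best error probability over all designs has not been determined when $n<m$.

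This paper determines it in three senses: (1) up to an additive $o(1)$ at every load, outside a narrow window around the sum-capacity limit; (2) up to a factor $1+o(1)$, however small the error probability is, for loads up to $(\frac12-o(1))\log_2m$, where the constant $\frac12$ is optimal; and (3) up to a universal constant factor in the energy, for all finite $n$ and $m$. The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:energy}.

\section{Problem Formulation}
We keep the setting of~\cite{gxs}. The weights $w_1,\dots,w_m$ are known and non-zero, $S^*$ is a uniformly random subset of $\{1,\dots,m\}$, and $\gamma_i^*=w_i\mathbf 1\{i\in S^*\}$. The columns $x_i^e$ of $X^e$ obey
\begin{equation}\label{eq:power}
\sum_{i=1}^m\|w_ix_i^e\|^2\le mn_eP_e .
\end{equation}
An estimate $\hat S_e^*$ is formed from each $Y^e$, and $P_{\text{err}}$ is the probability that at least one estimate differs from $S^*$. We treat $\sigma$ as known. If only $\sigma\ge\sigma_{\min}$ is known, the lower bounds hold with $\sigma_{\min}$ in its place.

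Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $\phi_n$ is the standard normal density on $\R^n$, and $\|\cdot\|_F$ is the Frobenius norm. We use three standard facts for $x\ge0$: $\Phi(-x)\le e^{-x^2/2}$; $\Phi(-x)\sim\phi(x)/x$ as $x\to\infty$; and $e^{x^2/2}\Phi(-x)$ is decreasing.

\subsection{\textsf{ICP} as a Binary-Input \textsf{MAC}}
Fix an environment and drop the index $e$. Let $A$ have columns $a_i=w_ix_i/(2\sigma)$, and let $s_i=1$ for $i\in S^*$ and $s_i=-1$ otherwise. Dividing~\eqref{eq:model} by $\sigma$ and subtracting $\sum_ia_i$ gives the equivalent observation
\[
Y=As+Z,\qquad Z\sim\Nc(0,I_n),
\]
with $s$ uniform on $\{\pm1\}^m$. The constraint~\eqref{eq:power} becomes
\begin{equation}\label{eq:E}
\|A\|_F^2\le mE,\qquad E\coloneqq\frac{nP}{4\sigma^2}.
\end{equation}
Minimum distance decoding (\textsf{MDD}), with ties broken at random, is optimal. Its error probability is
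\begin{equation}\label{eq:pA}
p(A)=1-2^{-m}\int\max_s\phi_n(y-As)\,dy .
\end{equation}
Let $p^*=p^*(n,m,E)$ be the minimum of $p(A)$ subject to~\eqref{eq:E}. Since $p$ is continuous, excluding collisions as in~\cite{gxs} does not change the infimum. We write
\[
\beta=\frac mn,\qquad E_c=\frac{4^\beta-1}{\beta},\qquad L=1-\Phi(\sqrt E)^m .
\]
Thus $\beta$ is the load, and $E_c$ is the energy at which the sum capacity $\frac n2\log_2(1+\beta E)$ equals $m$ bits.

\subsection{One Environment vs. Several}
Put $p_e^*=p^*(n_e,m,E_e)$ with $E_e=n_eP_e/(4\sigma^2)$. The infimum of $P_{\text{err}}$ over designs and estimators satisfies
\begin{equation}\label{eq:env}
\max_{e\in\Ec}p_e^*\le\inf P_{\text{err}}\le\sum_{e\in\Ec}p_e^* .
\end{equation}
The left inequality is the reduction used in~\cite{gxs}, and the right one is the union bound. We therefore concentrate on $p^*$.

\begin{remark}
An estimator that pools all environments faces a single stacked design. The lower bounds below apply to it with $n=\sum_en_e$ and $E=\sum_eE_e$.
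\end{remark}

\section{Lower Bounds on Error Probability}
We give three bounds, each reflecting a different obstacle to recovery: confusion of single predictors, insufficient sum capacity, and crowding of the $2^m$ signals in $\R^n$.

\smallskip
\noindent\underline{\bf Bound I (product bound):}
Up to scaling, the integral in~\eqref{eq:pA} is the Wills functional of the Minkowski sum $\{\pm a_1\}+\dots+\{\pm a_m\}$. Mourtada~\cite[Section~5]{mourtada} studies how this functional behaves under sums. The next lemma is a sub-additivity statement of that kind. We claim no priority for it, and include a direct proof in the Appendix.

\begin{lemma}\label{lem:shift}
Let $f(u)=\max_jc_j\phi(u-t_j)$ be a finite maximum with $c_j>0$. For every $a\ge0$,
\[
\int\max\{f(u-a),f(u+a)\}\,du\le2\Phi(a)\int f(u)\,du .
\]
\end{lemma}

\begin{proposition}\label{prop:prod}
Every $A$ obeying~\eqref{eq:E} satisfies
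\[
p(A)\ge1-\prod_{i=1}^m\Phi(\|a_i\|)\ge L .
\]
Equality holds for orthogonal columns of norm $\sqrt E$.
\end{proposition}
\begin{proof}
Let $f_0=\phi_n$ and $f_i(y)=\max\{f_{i-1}(y-a_i),f_{i-1}(y+a_i)\}$, so that $f_m$ is the integrand in~\eqref{eq:pA}. On each line parallel to $a_i$, the function $f_{i-1}$ has the form required by Lemma~\ref{lem:shift}. Fubini's theorem gives $\int f_i\le2\Phi(\|a_i\|)\int f_{i-1}$, which proves the first inequality. The second holds because $x\mapsto\ln\Phi(\sqrt x)$ is increasing and concave. For orthogonal columns, \textsf{MDD} splits into $m$ independent sign tests.
\end{proof}

In our notation, the bound of~\cite[Proposition~2]{gxs} is
\[
\sum_{j=1}^{m-1}2^{j-m}\,\Phi\Bigl(-\sqrt{\tfrac{jE}{1-2^{-j}}}\Bigr)\le\Phi(-\sqrt{2E}),
\]
whereas $L\ge\Phi(-\sqrt E)$. For $m=3$ and $E=4$, the two bounds are about $0.0009$ and $0.067$. The alternative constraint in~\cite[Proposition~3]{gxs} reads $\|A\|_F^2+\|\sum_ia_i\|^2\le nQ/\sigma^2$, and so implies~\eqref{eq:E} with $E=nQ/(m\sigma^2)$. The bound given there is at most $\Phi(-\sqrt{mE/2})$, which is also below $L$ for $m\ge2$.

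\smallskip
\noindent\underline{\bf Bound II (capacity bound):}
The second bound follows Arimoto's method~\cite{arimoto}. The independence of the signs makes it a strong converse, even though~\eqref{eq:E} limits only the average signal energy.

\begin{proposition}\label{prop:cap}
For every $\theta\in(0,1)$,
\[
1-p^*\le\bigl[4^{-\beta}(1+\beta E/\theta)\bigr]^{n(1-\theta)/2}.
\]
\end{proposition}
\begin{proof}
Let $g$ be the density of $V=As+\sqrt\theta Z$. Bounding the maximum in~\eqref{eq:pA} by the $\ell_{1/\theta}$ norm gives
\[
1-p(A)\le\bigl(2^m(2\pi)^{n/2}\bigr)^{\theta-1}\theta^{n\theta/2}\int g^\theta .
\]
Put $\Sigma=AA^\top+\theta I$ and $q(y)=y^\top\Sigma^{-1}y$. Since $\cosh x\le e^{x^2/2}$, we have $\Ex e^{\langle t,V\rangle}\le e^{t^\top\Sigma t/2}$. Averaging this over $t\sim\Nc(0,(1-\theta)\Sigma^{-1})$ yields $\Ex e^{(1-\theta)q(V)/2}\le\theta^{-n/2}$. By H\"older's inequality,
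\begin{align*}
\int g^\theta&\le\Bigl(\int ge^{(1-\theta)q/2}\Bigr)^{\theta}\Bigl(\int e^{-\theta q/2}\Bigr)^{1-\theta}\\
&\le\theta^{-n\theta/2}\bigl((2\pi)^{n}\det(\Sigma/\theta)\bigr)^{(1-\theta)/2}.
\end{align*}
Finally, $\det(\Sigma/\theta)\le(1+\beta E/\theta)^n$ by the arithmetic--geometric mean inequality.
\end{proof}

\smallskip
\noindent\underline{\bf Bound III (packing bound):}
The third bound combines the nearest-neighbor argument used in~\cite{shannon,gxs} with a standard volume count.

\begin{proposition}\label{prop:pack}
For $m\ge3$,
\[
p^*\ge\frac14\Phi(-r),\qquad r=\frac{\sqrt{2mE}}{2^{(m-2)/n}-1}.
\]
\end{proposition}
\begin{proof}
Since $\Ex\|As\|^2\le mE$, at least $2^{m-1}$ sign vectors satisfy $\|As\|\le R\coloneqq\sqrt{2mE}$. Call $s$ isolated if $\|As-As'\|>2r$ for all $s'\ne s$. Comparing volumes, at most $(1+R/r)^n=2^{m-2}$ of these vectors are isolated. Each of the others has conditional error probability at least $\Phi(-r)$.
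\end{proof}

\section{Designs and Optimal Error Probability}
\subsection{A layered design}
When $n<m$, the columns cannot be orthogonal. Nevertheless, nearly $\frac n2\log_2n$ unit columns can have the same minimum distance as an orthonormal family. The construction stacks binary codes at dyadic scales, as in Construction~D for lattices~\cite{barnes}. Each code is built by the greedy Gilbert--Varshamov argument and is generated by words of minimum weight, a property studied by Simonis~\cite{simonis}.

\begin{proposition}\label{prop:layer}
For all $n,m\ge1$ there is $B\in\R^{n\times m}$ such that $\|Bv\|\ge1$ for every non-zero $v\in\{0,\pm1\}^m$, and
\[
\|B\|_F^2\le m+342\cdot4^\beta .
\]
If $m\le\frac n2\log_2n-3n$, all columns of $B$ have norm one.
\end{proposition}
\begin{proof}
Let $J=\lfloor\log_4n\rfloor$. For $1\le j\le J$ and $d=4^j$, let $\Gc_j\subset\{0,1\}^n$ be a maximal family of vectors of weight $d$ such that every non-empty subfamily has a modulo-$2$ sum of weight at least $d$. Let $\mathcal C$ be its span over $\mathbb F_2$.

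Every word is within Hamming distance $d-1$ of $\mathcal C$. Otherwise some word would be at distance exactly $d$, since flipping a bit changes the distance by at most one. Subtracting a nearest codeword would give a word of weight $d$ that could be added to $\Gc_j$. Hence $|\mathcal C|\sum_{i<d}\binom ni\ge2^n$, and
\[
|\Gc_j|\ge n-4^j\log_2(en/4^j).
\]

For $j\le0$, let $\Gc_j$ be the standard basis. For every $j\le J$, call the real vectors in $2^{-j}\Gc_j$ \emph{layer $j$}. Layers $0,\dots,J$ consist of unit vectors. Since $x\log_2(e/x)$ increases on $(0,1]$ and $4^j/n\le4^{j-J}$, their total number $M$ satisfies
\begin{align*}
M&\ge n(J+1)-n\sum_{i\ge0}4^{-i}(2i+\log_2e)\\
&\ge\tfrac n2\log_2n-3n .
\end{align*}
If $m\le M$, take any $m$ of them as the columns of $B$. Otherwise take all of them, and take the remaining columns from layers $-1,\dots,-K$, where
\[
K=\lceil(m-M)/n\rceil\le\beta-\tfrac12\log_2n+4 .
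\]
These layers have total energy at most $\frac43n4^K\le342\cdot4^\beta$.

Given $v\ne0$, let $j$ be the largest layer on which $v$ is non-zero. Then $2^jBv$ is an integer vector, congruent modulo $2$ to the sum of a non-empty subfamily of $\Gc_j$. It therefore has at least $4^j$ odd entries, so $\|Bv\|\ge1$.
\end{proof}

Define the normalized error exponent
\[
\eta(n,m)=\lim_{E\to\infty}-\frac2E\ln p^*(n,m,E).
\]
In multiuser detection, this is the best worst-user asymptotic efficiency. It equals one for $n\ge m$.

\begin{corollary}\label{cor:exp}
For $m\ge3$ and all $n$,
\[
\frac1{1+342\cdot4^\beta/m}\le\eta\le\min\Bigl\{1,\frac{2m}{(2^{(m-2)/n}-1)^2}\Bigr\}.
\]
Moreover, $\eta=1$ whenever $m\le\frac n2\log_2n-3n$. The least $n$ with $\eta(n,m)=1$ is $(2+o(1))m/\log_2m$.
\end{corollary}
\begin{proof}
Let $d(A)$ be the minimum of $\|Av\|$ over non-zero $v\in\{0,\pm1\}^m$. Then $2^{-m}\Phi(-d(A))\le p(A)\le2^m\Phi(-d(A))$. So the limit exists and equals the maximum of $d(A)^2$ over $\|A\|_F^2\le m$. Propositions~\ref{prop:prod}, \ref{prop:pack}, and~\ref{prop:layer} give the first two assertions. The last follows from them, because $\eta=1$ forces $n\ge(m-2)/\log_2(1+\sqrt{2m})$.
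\end{proof}

Thus the load $\frac12\log_3m$ obtained for random designs in~\cite{smm} rises to $(\frac12+o(1))\log_2m$ for the best design. The same change of base occurs in noiseless coin weighing~\cite{lindstrom}. There the subset sums need only be distinct, whereas here they must be a full column length apart.

\subsection{Tightness of the bounds}
A large minimum distance does not by itself control the error probability, since there are exponentially many competing supports. Our main result accounts for all of them.

\begin{theorem}\label{thm:main}
\emph{(a)} For all $n,m,E$ we have $p^*\ge L$, with equality if $n\ge m$.

Now fix $\delta\in(0,1)$ and consider any sequence of triples $(n,m,E)$ with $m\ge n\to\infty$.

\emph{(b)} If $E\le(1-\delta)E_c$, then $p^*\to1$. If $E\ge(1+\delta)E_c$, then $p^*-L\to0$.

\emph{(c)} Let $E\ge(1+\delta)E_c$. If $4^\beta=o(n)$ or $E=o(n)$, then
\begin{equation}\label{eq:main}
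p^*=(1+o(1))\bigl(1-\Phi(\sqrt E)^m\bigr).
\end{equation}
If instead $4^\beta/m\to\infty$, then $p^*/L\to\infty$.
\end{theorem}

In particular, for $E\ge(1+\delta)E_c$, formula~\eqref{eq:main} holds when $n\ge(2+\delta)m/\log_2m$, with no upper limit on $E$. It fails when $n\le(2-\delta)m/\log_2m$. The proof is in the Appendix. For $E=o(n)$ it uses a Gaussian design with one extra row that equalizes the column norms. For larger $E$ it stacks $o(n)$ rows of such a design under the layered one.

\subsection{Minimum energy}
Let $E^*(n,m,\epsilon)$ be the least $E$ for which $p^*\le\epsilon$.

\begin{corollary}\label{cor:energy}
For fixed $\epsilon\in(0,1)$ and $m\ge n\to\infty$,
\begin{equation}\label{eq:sharp}
E^*=(1+o(1))\max\{2\ln m,\;E_c\}.
\end{equation}
Furthermore, there are universal constants $c,C>0$ such that $cF\le E^*\le CF$ for all $1\le n\le m$ and $0<\epsilon\le\frac14$, where
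\[
F=\max\Bigl\{2\ln\frac m\epsilon,\;\frac{4^{m/n}}m\Bigl(n+\ln\frac1\epsilon\Bigr)\Bigr\}.
\]
\end{corollary}
\begin{proof}
We have $L\to1$ for $E\le(2-\delta)\ln m$ and $L\to0$ for $E\ge(2+\delta)\ln m$. Hence~\eqref{eq:sharp} follows from parts (a) and (b) of Theorem~\ref{thm:main}.

For the uniform lower bound, put $\ell=\ln(1/\epsilon)$ and suppose $p^*\le\epsilon$. We use the fact that $\Phi(-x)\le u\le\frac13$ implies $x^2\ge c\ln(1/u)$; the constant $c$ may change from line to line. Proposition~\ref{prop:prod} gives $m\Phi(-\sqrt E)\le-\ln(1-\epsilon)\le\frac43\epsilon$, so $E\ge c\ln(m/\epsilon)$. This suffices if $\beta\le3$.

Let $\beta>3$. Proposition~\ref{prop:cap} with $\theta=\frac12$ gives $1+2\beta E\ge(\frac34)^44^\beta$, so $E\ge4^\beta n/(8m)$. This suffices if $\epsilon\ge\frac1{12}$, since then $\ell\le3n$. For smaller $\epsilon$, Proposition~\ref{prop:pack} gives $r^2\ge c\ell$, and $2mE\ge4^{\beta-3}r^2$ supplies the remaining term.

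For the upper bound, take $A=\rho B$ with $B$ from Proposition~\ref{prop:layer} and $\rho^2=2n+4\ell$. Then
\[
p(A)\le\Ps\{\|Z\|\ge\rho\}\le2^{n/2}e^{-\rho^2/4}\le\epsilon,
\]
so $E^*\le C(F+n)$. Suppose $E^*/F\to\infty$ along some sequence. Then $F=o(n)$, and in particular $n\to\infty$. The energy $E=2F$ satisfies $E\ge2E_c$, $E=o(n)$, and $L\le me^{-E/2}\le\epsilon/4$. By~\eqref{eq:main}, $E^*\le2F$ eventually, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not resolve the window $E=(1+o(1))E_c$. It also leaves the ratio $p^*/L$ open when $4^\beta$ lies between order $n$ and order $m$ and $E$ is at least of order $n$. With several environments, \eqref{eq:env} determines the best $P_{\text{err}}$ only within a factor $|\Ec|$. The decoders used for $n<m$ search over all supports.
\end{remark}

\begin{thebibliography}{99}
\bibitem{peters} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen, ``Causal inference by using invariant prediction: identification and confidence intervals,'' \emph{J. Roy. Statist. Soc. B}, vol.~78, pp.~947--1012, 2016.
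\bibitem{gxs} A.~Goddard, Y.~Xiang, and I.~Soloveychik, ``Error probability bounds for invariant causal prediction via multiple access channels,'' arXiv:2308.10119, 2023.
\bibitem{gxs22} A.~Goddard, Y.~Xiang, and I.~Soloveychik, ``Lower bounds on the error probability for invariant causal prediction,'' in \emph{Proc. IEEE MLSP}, 2022.
\bibitem{scarlett} J.~Scarlett and V.~Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~593--620, 2017.
\bibitem{gamarnik} D.~Gamarnik and I.~Zadik, ``High-dimensional regression with binary coefficients. Estimating squared error and a phase transition,'' arXiv:1701.04455, 2017.
\bibitem{papa} D.~Papailiopoulos, ``Polynomial-time MIMO detection at the maximum-likelihood threshold,'' arXiv:2609.19405, 2026.
\bibitem{ccg} X.~Chen, T.-Y.~Chen, and D.~Guo, ``Capacity of Gaussian many-access channels,'' arXiv:1607.01048, 2016.
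\bibitem{smm} M.~A.~Sedaghat, R.~M\"uller, and F.~Marvasti, ``On optimum asymptotic multiuser efficiency of randomly spread CDMA,'' arXiv:1410.8366, 2014.
\bibitem{tse} D.~N.~C.~Tse and S.~Verd\'u, ``Optimum asymptotic multiuser efficiency of randomly spread CDMA,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{mulgund} A.~Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.
\bibitem{mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.
\bibitem{arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{shannon} C.~E.~Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.
\bibitem{barnes} E.~S.~Barnes and N.~J.~A.~Sloane, ``New lattice packings of spheres,'' \emph{Canad. J. Math.}, vol.~35, 1983.
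\bibitem{simonis} J.~Simonis, ``On generator matrices of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{lindstrom} B.~Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, vol.~8, 1965.
\bibitem{sidak} Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:shift}}
Normalize so that $\int f=1$. The function $\ln f(u)+u^2/2$ is convex and piecewise linear. Hence the score $\xi(u)=f'(u)/f(u)$ has slope $-1$, apart from finitely many upward jumps. Regard $\xi$ as a random variable under the density $f$. It has mean zero and the bounded density $\pi(c)=\sum_{u:\xi(u)=c}f(u)$.

For all but finitely many $c$, the set $\{\xi>c\}$ is a finite union of intervals whose right endpoints solve $\xi(u)=c$. Integrating $f'$ over these intervals and discarding the left endpoints gives
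\[
\Ex[\xi\,\mathbf 1\{\xi>c\}]=\int_{\{\xi>c\}}f'\le\pi(c).
\]
In terms of $D(c)=\Ex(\xi-c)_+$, this says that $D''\ge D-cD'$ almost everywhere. The function $D_0(c)=\phi(c)-c\Phi(-c)$ satisfies the same relation with equality.

The difference $H=D-D_0$ has a Lipschitz derivative, and it tends to zero at $\pm\infty$ because $\Ex\xi=0$. Suppose $H$ had a positive maximum. Then $H'=0$ there, so $H''\ge H-cH'>0$ almost everywhere in a neighborhood. This is impossible at a maximum. Thus $D\le D_0$.

Let $\Omega=\{u:f(u+a)>f(u-a)\}$ and $\Psi(t)=\int_{\Omega+t}f$. The integral to be bounded equals $1+\Psi(a)-\Psi(-a)$. We may assume $0<\Psi<1$, since otherwise $\Psi$ is constant. For every $c$,
\[
\Psi'(t)=\int_{\Omega+t}\xi f\le D(c)+c\Psi(t)\le D_0(c)+c\Psi(t).
\]
Choosing $c=-\Phi^{-1}(\Psi(t))$ gives $(\Phi^{-1}\circ\Psi)'\le1$. Therefore
\begin{align*}
\Psi(a)-\Psi(-a)&\le\sup_x\,[\Phi(x+2a)-\Phi(x)]\\
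&=2\Phi(a)-1,
\end{align*}
which proves the lemma.

\subsection{Two Lemmas on Gaussian Designs}
Given $\kappa>0$, call an integer $k$ \emph{central} if $|k/m-\frac12|\le\kappa$. Following the usual random-coding approach, we exclude competitors at central Hamming distances by a typicality test and the others by a union bound.

\begin{lemma}\label{lem:far}
Suppose $m\ge n\to\infty$, $E\to\infty$, and $E\ge(1+\delta)E_c$. Let $G\in\R^{n\times m}$ have i.i.d.\ $\Nc(0,E/n)$ entries, and let $Y=Gs+Z$. For every sufficiently small fixed $\kappa>0$ there is $c>0$ such that the following hold for large $n$.

\emph{(i)} With probability at least $1-e^{-cn}$, the list
\[
\mathcal L=\{s':\|Y-Gs'\|^2\le(1+\kappa)n\}
\]
contains $s$ and no vector at a central Hamming distance from $s$.

\emph{(ii)} The terms
\[
b_k=\binom mk\Bigl(1+\frac{kE}n\Bigr)^{-n/2},
\]
summed over non-central $k$ with $kE/n>\kappa$, total at most $e^{-cn}$.
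\end{lemma}
\begin{proof}
Put $\Lambda=\beta E$. Then $\Lambda\to\infty$ and $4^\beta/\Lambda\le1/(1+\delta)+o(1)$.

(i) Let $V=Gs\sim\Nc(0,\Lambda I)$. Except with probability exponentially small in $n$, we have $\|Z\|^2\le(1+\kappa)n$ and $\|V\|^2\ge(1-\kappa)n\Lambda$. Condition on $s$ and on such $V$ and $Z$. Then $s\in\mathcal L$.

If $s'$ is at a central distance, then $\rho=\langle s,s'\rangle/m$ satisfies $|\rho|\le2\kappa$, and $Gs'\sim\Nc(\rho V,(1-\rho^2)\Lambda I)$. Every point $x$ of the ball of radius $\sqrt{(1+\kappa)n}$ about $Y$ satisfies, for large $n$,
\begin{align*}
\|x-\rho V\|&\ge(1-2\kappa)\|V\|-2\sqrt{(1+\kappa)n}\\
&\ge(1-3\kappa)\sqrt{n\Lambda}.
\end{align*}
This ball has volume at most $(2\pi e(1+\kappa))^{n/2}$. Multiply the volume by the resulting bound on the density of $Gs'$, and sum over at most $2^m$ vectors $s'$. The total is at most
\[
\biggl[\frac{4^\beta}{\Lambda}\cdot\frac{(1+\kappa)e^{1-(1-3\kappa)^2}}{1-4\kappa^2}\biggr]^{n/2}.
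\]
For small $\kappa$, the bracket is eventually at most a constant smaller than one.

(ii) Let $\alpha=k/m$, and let $h$ be the binary entropy in nats. Then $\binom mk\le e^{mh(\alpha)}$ and $h(\alpha)\le\alpha\ln(e/\alpha)\le2\sqrt\alpha$. Put $\alpha_0=(\kappa/(32\beta))^2$. If $\alpha\le\alpha_0$, then $m\le\binom mk$, and so
\[
(mb_k)^{2/n}\le\frac{e^{4\beta h(\alpha)}}{1+\kappa}\le\frac{e^{\kappa/4}}{1+\kappa}<1 .
\]
If $\alpha>\alpha_0$, put $q=e^{2h(1/2-\kappa)}<4$. Since $k$ is non-central and $m^{2/n}\le3\beta$,
\[
(mb_k)^{2/n}\le\frac{3\beta q^\beta}{\alpha_0\Lambda}=O\Bigl(\frac{\beta^2q^\beta}E\Bigr)=o(1).
\]
The last step uses $E\ge E_c$ when $\beta$ is large and $E\to\infty$ when $\beta$ is bounded. In both cases $b_k\le e^{-cn}/m$, uniformly in $k$.
\end{proof}

For the remainder, set
\[
\tau=m^{-2/5},\qquad k_0=m^{1/10},\qquad\zeta=3\tau k_0=3m^{-3/10}.
\]

\begin{lemma}\label{lem:near}
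Let $m\to\infty$ and $N\ge m^{9/10}$. Let $G\in\R^{N\times m}$ have i.i.d.\ $\Nc(0,(1-\tau)/N)$ entries. With probability tending to one, a row can be appended to $G$ so that the resulting matrix $U$ has unit columns $u_1,\dots,u_m$ and
\begin{equation}\label{eq:rip}
\|Uv\|^2\ge(1-\zeta)k
\end{equation}
for every $v\in\{0,\pm1\}^m$ with $k\le k_0$ non-zero entries.
\end{lemma}
\begin{proof}
By Bernstein's inequality, all entries of $G^\top G-(1-\tau)I$ are at most $\tau$ in absolute value, except with probability at most $2m^2e^{-cN\tau^2}\to0$. On this event, the columns $g_i$ satisfy $1-2\tau\le\|g_i\|^2\le1$. Append the entries $(1-\|g_i\|^2)^{1/2}\le\sqrt{2\tau}$. Then $|\langle u_i,u_j\rangle|\le3\tau$ for $i\ne j$, so $\|Uv\|^2\ge k-3\tau k^2$.
\end{proof}
Note that $\|Uv\|\ge\|Gv\|$ for every $v$.

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\underline{\bf Lower bounds:}
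Part (a) is Proposition~\ref{prop:prod}. For the other assertions, it suffices to show that every subsequence has a further subsequence along which they hold. We pass to subsequences without comment.

Let $E\le(1-\delta)E_c$. If $\beta$ is bounded, then so is $E$, and $p^*\ge L\to1$. If $\beta\to\infty$, apply Proposition~\ref{prop:cap} with $\theta=1-\delta/2$. The bracket there is at most $(1-\delta)/(1-\delta/2)+o(1)$, so again $p^*\to1$.

Next let $E\ge E_c$ and $4^\beta/m\to\infty$. Since $2^\beta-2^{-\beta}\ge\beta$, we always have
\begin{equation}\label{eq:Ec}
E_c\ge2^\beta .
\end{equation}
Thus $E\ge\sqrt m$ eventually, and $L\le me^{-E/2}=e^{-(1/2-o(1))E}$. In Proposition~\ref{prop:pack} we have $r^2=o(E)$, so $p^*\ge e^{-o(E)}$. Hence $p^*/L\to\infty$.

\smallskip
\noindent\underline{\bf Upper bounds:}
From now on $E\ge(1+\delta)E_c$. If $E\le1.9\ln m$, then $L\to1$ and part (a) gives both $p^*-L\to0$ and~\eqref{eq:main}. So assume $E>1.9\ln m$. We may also assume that either $E=o(n)$, or $E\ge2\mu n$ for some fixed $\mu>0$. The three cases below cover all remaining assertions.

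For non-empty $T\subseteq\{1,\dots,m\}$, let $v_T$ agree with $s$ on $T$ and vanish elsewhere. The signal $A(s-2v_T)$ is at least as close to $Y$ as $As$ exactly on the event
\[
\Pc_T=\{-\langle Z,Av_T\rangle\ge\|Av_T\|^2\}.
\]
Given $A$ and $s$, this event has probability at most $e^{-\|Av_T\|^2/2}$, and exactly $\Phi(-\|Av_T\|)$ if $Av_T\ne0$. We also use
\begin{equation}\label{eq:mgf}
\Ex e^{-\|V\|^2/2}=(1+t)^{-N/2}\quad\text{for }V\sim\Nc(0,tI_N).
\end{equation}

\smallskip
\noindent\underline{\bf Case 1 ($E=o(n)$):}
We prove~\eqref{eq:main}. By~\eqref{eq:Ec}, $\beta\le\log_2n$ eventually. Take $G$ and $U$ from Lemma~\ref{lem:near} with $N=n-1$, and let $A=\sqrt EU$. Put $E'=(1-\tau)E$. Since $m/N-\beta\to0$ and $\beta\ge1$, Lemma~\ref{lem:far} applies to $\sqrt EG$ with parameters $(N,m,E')$ and with $\delta/2$ in place of $\delta$. Fix an admissible $\kappa\le1/50$.

The decoder forms the list $\mathcal L$ from the first $N$ observations and returns the member minimizing $\|Y-As'\|$. It errs only if the conclusion of Lemma~\ref{lem:far}(i) fails, or if $\Pc_T$ occurs for some $T$ of non-central size.

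\emph{Large sets.} Let $R(G)$ be the conditional probability, given $G$, that this conclusion fails, plus
\[
\Ex_s\sum_{\substack{|T|>k_0\\ |T|\text{ non-central}}}e^{-E\|Gv_T\|^2/2}.
\]
By~\eqref{eq:mgf}, the sets of size $k$ contribute $b_k$ to $\Ex R(G)$. The terms with $kE'/N>\kappa$ are covered by Lemma~\ref{lem:far}(ii). For the others, the inequality $\ln(1+x)\ge(1-\kappa/2)x$ on $[0,\kappa]$ gives
\[
b_k\le\Bigl(\frac{em}k\,e^{-0.49E}\Bigr)^k\le e^{-kE/100},
\]
because $\ln(em/k)\le1+0.9\ln m\le0.48E$ for $k>k_0$ and large $m$. Therefore
\[
\Ex R(G)\le2e^{-cN}+2e^{-k_0E/100}=o(e^{-E}).
\]
Also $L\ge\Phi(-\sqrt E)\ge e^{-E}$ for large $E$. By Markov's inequality, we can fix $G$ so that the conclusion of Lemma~\ref{lem:near} holds and $R(G)=o(L)$.

\emph{Small sets.} It remains to show that the union of the events $\Pc_T$ with $|T|\le k_0$ has probability at most $(1+o(1))L$. If $E>m^{1/5}$, then~\eqref{eq:rip} bounds this probability by
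\[
m\Phi(-\sqrt E)+\sum_{k\ge2}\bigl(me^{-(1-\zeta)E/2}\bigr)^k .
\]
The sum is $e^{-(1-o(1))E}$, which is negligible compared with the first term. The first term tends to zero, so it equals $(1+o(1))L$.

If $E\le m^{1/5}$, put $x=(1-\zeta)\sqrt E$ and $W_i=\langle Z,u_i\rangle$. By~\eqref{eq:rip}, the event $\Pc_T$ implies $\sum_{i\in T}(-s_iW_i)\ge|T|x$, and hence $-s_iW_i\ge x$ for some $i$. Averaging first over the independent signs, the probability that no such $i$ exists is
\[
\Ex\prod_{i=1}^m\frac{1+\mathbf 1\{|W_i|<x\}}2 .
\]
\v{S}id\'ak's inequality~\cite{sidak} states that centered jointly Gaussian variables satisfy
\[
\Ps\{|W_i|<x\text{ for all }i\in I\}\ge\prod_{i\in I}\Ps\{|W_i|<x\}
\]
for every index set $I$. Expanding the product and applying this to each term shows that the expectation is at least $\Phi(x)^m$.

Since $\zeta E\to0$, we have $\Phi(-x)=(1+o(1))\Phi(-\sqrt E)$. The map $t\mapsto1-(1-t)^m$ is concave and vanishes at zero, so $1-\Phi(x)^m\le(1+o(1))L$. This proves~\eqref{eq:main} in Case~1.

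\smallskip
\noindent\underline{\bf Case 2 ($E\ge2\mu n$, any load):}
We prove $p^*\to0$, which gives $p^*-L\to0$ by part (a). Let $G$ be as in Lemma~\ref{lem:far}, with energy $E'=E/(1+\delta/3)\ge(1+\delta/2)E_c$. Choose an admissible $\kappa<\mu$, so that $kE'/n>\kappa$ for every $k\ge1$.

If $s\in\mathcal L$, the output of \textsf{MDD} also lies in $\mathcal L$. Hence~\eqref{eq:mgf} and the two parts of the lemma give $\Ex p(G)\le2e^{-cn}$. Moreover, $\|G\|_F^2\le mE$ with probability tending to one. So some realization obeys~\eqref{eq:E} and has $p(G)\le4e^{-cn}$.

\smallskip
\noindent\underline{\bf Case 3 ($E\ge2\mu n$ and $4^\beta=o(n)$):}
We prove~\eqref{eq:main}. Write $m=\frac n2(\log_2n-\omega)$, so that $\omega\to\infty$ and $\omega\le\log_2n$. Put
\[
N=\Bigl\lceil\frac{n\sqrt\omega}{\log_2n}\Bigr\rceil,\qquad n_1=n-N-1 .
\]
Then $N=o(n)$ and $N\ln k_0/n\to\infty$. For large $n$ we have $N\ge m^{9/10}$ and
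\[
\tfrac{n_1}2\log_2n_1-3n_1\ge\tfrac n2(\log_2n-\sqrt\omega-8)\ge m .
\]
Proposition~\ref{prop:layer} therefore provides $B\in\R^{n_1\times m}$ with unit columns. With $G$ and $U$ from Lemma~\ref{lem:near}, let
\[
A=\begin{bmatrix}\sqrt{E_1}\,B\\ \sqrt{\mu n}\,U\end{bmatrix},\qquad E_1=E-\mu n .
\]
Every column of $A$ has norm $\sqrt E$. In the union bound for \textsf{MDD}, the sets of size one thus contribute exactly $m\Phi(-\sqrt E)$.

Since $E_1\ge\mu n$ and $\|Bv_T\|\ge1$,
\[
\|Av_T\|^2\ge E_1+\mu n(\|Bv_T\|^2-1)+\mu n\|Uv_T\|^2 .
\]
We have $\Phi(-\sqrt{E_1+y})\le\Phi(-\sqrt{E_1})e^{-y/2}$ for $y\ge0$. Since $E_1\ge E/2$, we also have $\Phi(-\sqrt{E_1})\le2e^{\mu n/2}\Phi(-\sqrt E)$ for large $n$. Hence
\begin{equation}\label{eq:split}
\Phi(-\|Av_T\|)\le2\Phi(-\sqrt E)\,\psi(Bv_T)\,\psi(Uv_T),
\end{equation}
where $\psi(y)=e^{-\mu n(\|y\|^2-1)/2}$.

For $2\le|T|=k\le k_0$, we have $\psi(Bv_T)\le1$, and~\eqref{eq:rip} gives $\|Uv_T\|^2-1\ge k/3$. The products $\psi(Bv_T)\psi(Uv_T)$ for these sets sum to at most
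\[
\sum_{k\ge2}\bigl(me^{-\mu n/6}\bigr)^k=o(1).
\]

For $|T|>k_0$, use $\psi(Uv_T)\le\psi(Gv_T)$. Since $(1-\tau)\mu n/N\ge1$ eventually, \eqref{eq:mgf} gives
\[
\Ex_G\,\psi(Gv_T)\le e^{\mu n/2}k_0^{-N/2}.
\]
For fixed $s$, the points $Bv_T$ are at mutual distance at least one, because $v_T-v_{T'}\in\{0,\pm1\}^m$. Comparing volumes, at most $(2j+3)^n$ of them have norm in $[j,j+1)$. Therefore
\[
\sum_{T\ne\emptyset}\psi(Bv_T)\le\Bigl(\sum_{j\ge1}(2j+3)e^{-\mu(j^2-1)/2}\Bigr)^n\eqqcolon C_\mu^n .
\]
It follows that
\[
\Ex_G\Ex_s\sum_{|T|>k_0}\psi(Bv_T)\psi(Gv_T)\le C_\mu^ne^{\mu n/2}k_0^{-N/2},
\]
which tends to zero because $N\ln k_0/n\to\infty$.

By Markov's inequality, we can fix $G$ so that the conclusion of Lemma~\ref{lem:near} holds and the average over $s$ of the last sum is $o(1)$. Summing~\eqref{eq:split} over all $T$ with $|T|\ge2$ now gives
\[
p^*\le(m+o(1))\,\Phi(-\sqrt E).
\]
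Here $m\le n\log_2n$ and $E\ge2\mu n$, so $m\Phi(-\sqrt E)\to0$. The right side is therefore $(1+o(1))L$, which completes the proof of Theorem~\ref{thm:main}.

\end{document}
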